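# Finite-sample guarantees with optimal factors for lifted samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lifted sampler adds a direction variable to a Metropolis–Hastings (MH) algorithm and reverses it at each rejection. Gagnon and Maire showed, under a convergence hypothesis on the lifted chain, that its asymptotic variance is at most $2v+V$. Here $v$ is the MH asymptotic variance and $V$ is the variance under the target. We remove the hypothesis and compare the two samplers at every run length. When both run for the same number of iterations, the factor 2 is no longer valid. The optimal factor is the best constant in a matrix inequality, and we prove that it lies between $2.054$ and $2.06$. We also determine the exact worst case for the asymptotic variance, which is $\min\{2v+V,(5v+V)/2\}$. With Barker's acceptance probability, the bound improves to $2v$ at every run length. Finally, a variant of the lifted sampler, built from the same proposals and directions, replaces the factor 2 by 1.

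## 1 Introduction

Lifting is a way of reducing the diffusive behaviour of Markov chain Monte Carlo algorithms (Gustafson, 1998; Diaconis et al., 2000). Consider a Metropolis–Hastings (MH) algorithm on the integers which proposes $x-1$ or $x+1$ with equal probabilities. Its lifted version stores a direction $\nu\in\{-1,+1\}$, proposes $x+\nu$, and changes the sign of $\nu$ only after a rejection. On a general state-space, one splits the possible proposals from each state into two classes and proposes from the class indexed by $\nu$.

Andrieu and Livingstone (2021) proved that, for a discounted version of the asymptotic variance, a lifted sampler is at least as good as the reversible sampler which redraws $\nu$ at each iteration. That reversible sampler need not be the original MH algorithm when the two classes have unequal masses, and lifting can then be harmful. Gagnon and Maire (2024, Theorem 2) bounded the loss. Let $V$ be the variance of a function $f$ under the target, and let $v$ be its MH asymptotic variance. They obtained

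$$\mathrm{var}(f,P_{\rm Lifted})\le 2v+V, \tag{1}$$

provided that the asymptotic variance on the left exists and is the limit of its discounted versions. They also showed that the factor 2 cannot be lowered. Ascolani et al. (2025) have a bound of the same type for mixture models, and Huang and Mao (2020) compare asymptotic variances of non-reversible and reversible chains under a spectral radius condition.

These results concern arbitrarily long runs. They say nothing when $v$ is infinite, or about runs that are short compared with the autocorrelation time, which is where lifting is most attractive. Finite-time bounds for non-reversible chains are available through the singular value gap (Chatterjee, 2023; Eberle and Lörler, 2026). They are governed by the worst function, and so do not compare two algorithms for a given $f$.

Our main contribution is such a comparison. Let $\mathrm{var}_n$ denote $n$ times the variance of the average of $n$ stationary iterates. We prove that, for every $n$ and every square-integrable $f$,

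$$\mathrm{var}_n(f,P_{\rm Lifted})\le C_\star\,\mathrm{var}_n(f,P_{\rm MH})+5V,\qquad 2.054<C_\star<2.06 .$$

No smaller factor is possible, whatever constant replaces 5. The worst-case cost of lifting is thus strictly larger in finite runs than asymptotically, but by less than 3%.

We also strengthen (1) itself. We prove a version valid for every $n$ with no convergence hypothesis. Its limit is the exact worst case for every value of $v/V$, and improves on (1) when $v<V$. With Barker's acceptance probability the additive term disappears. Lastly, adapting a construction of Neal (2004), we define a rebalanced lifted sampler which is asymptotically never worse than MH.

Two classical tools lie behind the proofs. The first is the bound of a finite-time variance by a resolvent, known with non-optimal constants (see, e.g., Sethuraman, 2000). We need the best constant in the form of this bound which involves the symmetric part of the generator, and we show that lifted samplers approach it. The second is the forward–backward martingale decomposition of Lyons and Zheng (1988), used for non-reversible processes by Wu (1999). We apply it to a reweighted gradient of the solution of the MH Poisson equation.

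The article is organized as follows. Section 2 defines the samplers and presents the comparison. Section 3 shows on small spin systems that the asymptotic bounds are attained, and Section 4 concludes. Technical proofs are in Appendix A. Appendix B discusses our assumption on the acceptance probability, and Appendix C proves that $C_\star$ is optimal.

## 2 MH and lifted algorithms: Definitions and a finite-sample comparison

Sections 2.1 and 2.2 recall the framework of Gagnon and Maire (2024). Section 2.3 states the tools, Section 2.4 contains the main theorem, and Section 2.5 treats the rebalanced sampler.

### 2.1 Generalized MH algorithm

Let $\pi$ be a probability distribution on a measurable space $\mathcal X$, and let $Q$ be a Markov kernel. Put $\mu(dx,dy)=\pi(dx)Q(x,dy)$ and $\mu^T(dx,dy)=\mu(dy,dx)$. By Tierney (1998), there is a symmetric set $R$ on which $\mu$ and $\mu^T$ are equivalent and outside which they are mutually singular. On $R$, the derivative $r=d\mu^T/d\mu$ has a version with $0<r<\infty$ and $r(y,x)=1/r(x,y)$.

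Let $\varphi:(0,\infty)\to(0,1]$ be non-decreasing with $\varphi(r)=r\varphi(1/r)$. The usual choices are $\varphi(r)=1\wedge r$ and Barker's $\varphi(r)=r/(1+r)$. Monotonicity cannot be dropped, either here or in (1); see Appendix B.

Set $\alpha=\varphi(r)$ on $R$ and $\alpha=0$ elsewhere. The kernel $P_{\rm MH}$ proposes $y\sim Q(x,\cdot)$ and accepts it with probability $\alpha(x,y)$. It is $\pi$-reversible. On the real space $L^2(\pi)$, we write

$$L=I-P_{\rm MH},\qquad \mathcal E(g)=\langle g,Lg\rangle,\qquad \nabla g(x,y)=g(x)-g(y).$$

### 2.2 Generalized lifted sampler

For $\nu\in\{-1,+1\}$, let $N_\nu(x)\subset\mathcal X$ be sets such that $\{(x,y):y\in N_\nu(x)\}$ is measurable. Put $q_\nu(x)=Q(x,N_\nu(x))$. We abbreviate the subscripts $\pm1$ to $\pm$.

**Assumption 1.**

1. For each $x$, $Q(x,\cdot)$-almost every $y$ belongs to exactly one of $N_-(x)$ and $N_+(x)$.
2. We have $y\in N_\nu(x)$ if and only if $x\in N_{-\nu}(y)$, and in that case $q_\nu(x)q_{-\nu}(y)>0$.

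This assumption is in force throughout. Let $R_\nu=\{(x,y)\in R:y\in N_\nu(x)\setminus N_{-\nu}(x)\}$, and define

$$M_\nu(x,dy)=\mathbf 1_{R_\nu}(x,y)\,\alpha(x,y)\,Q(x,dy),$$

$$T_\nu(x,dy)=\mathbf 1_{R_\nu}(x,y)\,\varphi\Big(r(x,y)\frac{q_\nu(x)}{q_{-\nu}(y)}\Big)\frac{Q(x,dy)}{q_\nu(x)},$$

with $T_\nu(x,\cdot)=0$ if $q_\nu(x)=0$.

From $(x,\nu)$, the kernel $P_{\rm Lifted}$ moves to $(y,\nu)$ according to $T_\nu(x,dy)$, and to $(x,-\nu)$ with the remaining probability. Redrawing $\nu$ uniformly at each iteration gives a kernel $P_{\rm rev}$ on $\mathcal X$ whose off-diagonal part is $(T_++T_-)/2$. The off-diagonal part of $P_{\rm MH}$ is $M_++M_-$.

Let $m_\nu(dx,dy)=\pi(dx)M_\nu(x,dy)$. Exchanging the coordinates maps $R_\nu$ onto $R_{-\nu}$, so reversibility gives

$$m_\nu(dx,dy)=m_{-\nu}(dy,dx),\qquad \mathcal E(g)=\int(\nabla g)^2dm_+=\int(\nabla g)^2dm_- . \tag{2}$$

The next lemma restates the computation behind the Peskun-type ordering of Gagnon and Maire (2024), retaining the weight which they bound by 1.

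**Lemma 1.** *There is a symmetric function $w:\mathcal X^2\to[0,1]$ such that $M_\nu(x,dy)=w(x,y)T_\nu(x,dy)$ and*

$$0<w(x,y)\le q_\nu(x)\vee q_{-\nu}(y)\quad\text{on }R_\nu .$$

*For Barker's choice, $w(x,y)=q_\nu(x)\alpha(x,y)+q_{-\nu}(y)\alpha(y,x)$ on $R_\nu$.*

*Proof.* Put $w=0$ outside the disjoint sets $R_+$ and $R_-$. On $R_\nu$, write $q=q_\nu(x)$, $q'=q_{-\nu}(y)$ and $r=r(x,y)$, and put

$$w(x,y)=\frac{q\,\varphi(r)}{\varphi(rq/q')}.$$

The functional equation of $\varphi$ gives $w(y,x)=q'\varphi(1/r)/\varphi(q'/(rq))=w(x,y)$. If $q\ge q'$, monotonicity gives $w\le q$. Otherwise, symmetry gives $w\le q'$. For Barker's choice, $w=(rq+q')/(1+r)$. ∎

By (2) and Lemma 1, $\pi(dx)T_\nu(x,dy)=\pi(dy)T_{-\nu}(y,dx)$. Hence $P_{\rm rev}$ is $\pi$-reversible, and $P_{\rm Lifted}$ leaves $\pi\otimes\mathcal U\{-1,+1\}$ invariant.

### 2.3 Variance bounds for a finite run

For a stationary chain $\{Z_k\}$ with kernel $P$, let

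$$\mathrm{var}_n(f,P)=\frac1n\mathrm{Var}\Big[\sum_{k=1}^nf(Z_k)\Big],$$

and let $\mathrm{var}(f,P)$ be its limit when it exists. A function on $\mathcal X$ is identified with a function of $(x,\nu)$ which ignores $\nu$.

If $P$ is reversible and $f$ is centred and square-integrable, the limit exists in $[0,\infty]$ and

$$\mathrm{var}(f,P)=\int_{[0,2]}(2/\ell-1)\,\sigma_f(d\ell), \tag{3}$$

where $\sigma_f$ is the spectral measure of $f$ for $I-P$ (Kipnis and Varadhan, 1986).

Call a real square matrix $A$ *accretive* if $\Lambda=(A+A^T)/2$ is positive semidefinite. Put

$$G(A)=2\int_0^1(1-t)e^{-tA}\,dt .$$

We define $C_\star$ as the smallest constant such that

$$b^TG(A)b\le C_\star\,b^T(I+\Lambda)^{-1}b \tag{4}$$

for all accretive $A$, in all dimensions, and all real vectors $b$.

**Proposition 1.** *We have $2.054<(54\sqrt e-50)/19\le C_\star<2.06$.*

The next lemma transfers (4) to Markov chains.

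**Lemma 2.** *Let $P$ be a Markov kernel with an invariant probability distribution, let $f$ be centred and square-integrable, and put $\tau=n+1$. Then*

$$n\,\mathrm{var}_n(f,P)\le C_\star\tau^2\sup_{F\in L^2}\big\{2\langle f,F\rangle-\|F\|^2-\tau\langle F,(I-P)F\rangle\big\}+\|f\|^2 .$$

For the MH chain, there is a bound in the other direction.

**Lemma 3.** *For centred $f\in L^2(\pi)$ and $\tau=n+1$,*

$$\tau\langle f,(I+\tau L/2)^{-1}f\rangle\le\mathrm{var}_n(f,P_{\rm MH})+\|f\|^2 .$$

The last tool is a forward–backward decomposition in which the end terms are kept.

**Lemma 4.** *Let $\{Z_k\}$ be a stationary Markov chain, and let $\xi$ be a square-integrable random variable. Write $\mathbb E[\xi\mid Z_1]=a(Z_1)$ and $\mathbb E[\xi\mid Z_2]=b(Z_2)$. Then, for $n\ge2$,*

$$\mathbb E\Big[\Big(\sum_{k=1}^n(a-b)(Z_k)\Big)^2\Big]\le4(n-1)\mathbb E[\xi^2]-2(n-2)\big(\|a\|^2+\|b\|^2\big).$$

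These four results are proved in Appendix A.

### 2.4 The comparison

**Theorem 1.** *Suppose that Assumption 1 holds. Let $f\in L^2(\pi)$, $V=\mathrm{Var}_\pi[f]$ and $v=\mathrm{var}(f,P_{\rm MH})\in[0,\infty]$. The following hold for every $n\ge2$.*

1. *At equal run lengths,*
$$\mathrm{var}_n(f,P_{\rm Lifted})\le C_\star\,\mathrm{var}_n(f,P_{\rm MH})+5V .$$
2. *In terms of the MH asymptotic variance,*
$$\mathrm{var}_n(f,P_{\rm Lifted})\le2\Big(1-\frac1n\Big)v+V-\frac12\Big(1-\frac2n\Big)(V-v)_+ .$$
*In particular,*
$$\limsup_{n\to\infty}\mathrm{var}_n(f,P_{\rm Lifted})\le\min\Big\{2v+V,\frac{5v+V}2\Big\}. \tag{5}$$
3. *With Barker's acceptance probability, $\mathrm{var}_n(f,P_{\rm Lifted})\le2v$.*
4. *We have $\mathrm{var}_n(f,P_{\rm Lifted})\le(1-1/n)\,\mathrm{var}(f,P_{\rm rev})+V/n$.*

*Proof.* We may assume that $\pi f=0$.

*Result 1.* Let $F$ be square-integrable on the lifted space. Put $F_\nu=F(\cdot,\nu)$ and $\bar F=(F_++F_-)/2$. We discard the rejections, and then use $T_\nu\ge M_\nu$ and (2):

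$$\langle F,(I-P_{\rm Lifted})F\rangle=\tfrac12\mathbb E\big[(F(Z_1)-F(Z_2))^2\big]\ge\tfrac14\int\big[(\nabla F_+)^2+(\nabla F_-)^2\big]dm_+\ge\tfrac12\mathcal E(\bar F).$$

Also $\langle f,F\rangle=\langle f,\bar F\rangle$ and $\|F\|\ge\|\bar F\|$. The supremum in Lemma 2 is therefore at most

$$\sup_{g\in L^2(\pi)}\Big\{2\langle f,g\rangle-\|g\|^2-\frac\tau2\mathcal E(g)\Big\}=\langle f,(I+\tau L/2)^{-1}f\rangle .$$

Lemmas 2 and 3 give

$$\mathrm{var}_n(f,P_{\rm Lifted})\le C_\star\Big(1+\frac1n\Big)\big(\mathrm{var}_n(f,P_{\rm MH})+V\big)+\frac Vn .$$

Every stationary chain satisfies $\mathrm{var}_n\le nV$. By Proposition 1, the right-hand side is thus at most $C_\star\mathrm{var}_n(f,P_{\rm MH})+(4.12+3.06/n)V$. This proves the result for $n\ge4$. For $n\le3$, the bound $\mathrm{var}_n\le nV$ suffices.

*Result 2.* We may assume that $v<\infty$. By (3), $\sigma_f$ has no atom at 0. The functions $\mathbf 1_{(1/j,2]}(L)f$ thus converge to $f$ in $L^2(\pi)$ as $j\to\infty$. They belong to the range of $L$, and their asymptotic variances converge to $v$. For fixed $n$, $\mathrm{var}_n$ is continuous on $L^2(\pi)$. It is therefore enough to treat $f=Lg$ with $g\in L^2(\pi)$, in which case

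$$2\mathcal E(g)=v+V .$$

Put $f_\nu(x)=\int\nabla g(x,y)M_\nu(x,dy)$, so that $f=f_++f_-$. For the stationary lifted chain $Z_k=(X_k,\nu_k)$, let

$$\xi=w(X_1,X_2)\,\nabla g(X_1,X_2).$$

This variable vanishes on rejections. Lemma 1 and (2) give

$$\mathbb E[\xi\mid Z_1]=f_{\nu_1}(X_1),\qquad \mathbb E[\xi\mid Z_2]=-f_{-\nu_2}(X_2),$$

and

$$4\mathbb E[\xi^2]=2\sum_\nu\int w\,(\nabla g)^2dm_\nu\le4\mathcal E(g)=2(v+V). \tag{6}$$

Lemma 4 applies with $a-b=f$ and $\|a\|^2+\|b\|^2=\pi(f_+^2+f_-^2)=V-2\pi(f_+f_-)$. Hence

$$n\,\mathrm{var}_n(f,P_{\rm Lifted})\le4\mathbb E[\xi^2]+(n-2)\Gamma,\qquad \Gamma=4\mathbb E[\xi^2]-2V+4\pi(f_+f_-). \tag{7}$$

Since $4f_+f_-\le f^2$, (6) gives $\Gamma\le2v+V$.

For a second bound on $\Gamma$, put $\chi(q)=1\wedge4(1-q)$. For $1\ge q\ge q'\ge0$, we have $\chi(q)\le4(1-q)$ and $\chi(q')\le1$. Lemma 1 therefore yields

$$w(x,y)\le\tfrac54-\tfrac14\chi(q_\nu(x))-\tfrac14\chi(q_{-\nu}(y))\quad\text{on }R_\nu .$$

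Let $e_\nu(x)=\int\nabla g(x,y)^2M_\nu(x,dy)$. Inserting this inequality in (6) and using (2),

$$4\mathbb E[\xi^2]\le5\mathcal E(g)-\pi\big(\chi(q_+)e_++\chi(q_-)e_-\big).$$

Because $q_++q_-=1$, we have $\chi(q_+)\chi(q_-)=1\wedge4(q_+\wedge q_-)\ge4q_+q_-$. By the Cauchy–Schwarz inequality, $f_\nu^2\le q_\nu e_\nu$. Therefore

$$\chi(q_+)e_++\chi(q_-)e_-\ge4\sqrt{q_+e_+q_-e_-}\ge4|f_+f_-| ,$$

so $\Gamma\le5\mathcal E(g)-2V=(5v+V)/2$.

Together, the two bounds read $\Gamma\le2v+V-(V-v)_+/2$. Substituting this and (6) in (7) proves Result 2.

*Result 3.* We keep the reduction and the notation above. Let

$$s_\nu(x)=\int\alpha(x,y)\nabla g(x,y)^2M_\nu(x,dy)=\int_{N_\nu(x)}\big(\alpha(x,y)\nabla g(x,y)\big)^2Q(x,dy).$$

For Barker's choice, $\alpha(x,y)+\alpha(y,x)=1$ on $R$, so (2) gives $\pi(s_++s_-)=\mathcal E(g)$. By the Cauchy–Schwarz inequality, $f_\nu^2\le q_\nu s_\nu$ and $f^2\le s_++s_-$. The latter gives $V\le\mathcal E(g)$, that is, $V\le v$.

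The formula for $w$ in Lemma 1, together with (2), gives

$$4\mathbb E[\xi^2]=4\pi(q_+s_++q_-s_-)=4\mathcal E(g)-4\pi(q_-s_++q_+s_-)\le4\mathcal E(g)-8\pi(|f_+f_-|).$$

Thus $\Gamma\le4\mathcal E(g)-2V=2v$. By (6), we also have $4\mathbb E[\xi^2]\le4v$. The result follows from (7).

*Result 4.* We repeat the derivation of (7) with $P_{\rm rev}$, $T_\nu/2$ and $1/2$ in place of $P_{\rm MH}$, $M_\nu$ and $w$. Then $4\mathbb E[\xi^2]=\mathrm{var}(f,P_{\rm rev})+V$ and $\Gamma\le\mathrm{var}(f,P_{\rm rev})$, which gives the result. ∎

Three remarks are in order. Firstly, the theorem requires no ergodicity, spectral gap or convergence property. Results 2 and 4 imply both bounds on the lifted asymptotic variance in Theorem 2 of Gagnon and Maire (2024).

Secondly, Results 1 and 2 serve different regimes. When $n\le2v/V$, Result 2 is no better than the trivial bound $nV$. Result 1 still compares the two samplers there, and also when $v=\infty$. For example, if the variance of the MH estimator is $O(n^{-\beta})$ for some $\beta\in(0,1]$, so is that of every lifted version.

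Thirdly, the factor $C_\star$ is optimal (Appendix C). The bound (5) is attained for every finite value of $v/V$, and the factor 2 in Result 3 is attained (Section 3). We do not claim that the additive constant 5 is optimal.

### 2.5 A rebalanced lifted sampler

The loss in Theorem 1 comes from giving equal weights to directions of unequal proposal masses. We now give direction $\nu$ the weight $q_\nu(x)$. Let $\tilde\pi(dx,\nu)=\pi(dx)q_\nu(x)$, and let $\tilde P$ consist of two steps.

1. From $(x,\nu)$, draw $y$ from $Q(x,\cdot)$ conditioned on $N_\nu(x)$. Move to $(y,-\nu)$ with the MH probability $\alpha(x,y)$, and otherwise stay at $(x,\nu)$.
2. From the resulting state $(z,\eta)$, move to $(z,-\eta)$ with probability $1\wedge\big(q_{-\eta}(z)/q_\eta(z)\big)$, and otherwise stay.

Both steps are $\tilde\pi$-reversible, the first by (2). The sampler uses the same ingredients as $P_{\rm Lifted}$, and equals it when $q_+=q_-=1/2$ everywhere.

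This is the non-backtracking construction of Neal (2004), with the update of Liu (1996), applied to directions instead of individual neighbours. An ordering of discounted variances can be deduced from the theorem of Maire et al. (2014) on alternating reversible kernels. Lemma 4 gives an unconditional finite-sample bound.

**Theorem 2.** *In the setting of Theorem 1, $\mathrm{var}_n(f,\tilde P)\le v+V/n$ for every $n\ge2$.*

*Proof.* As before, we may take $f=Lg$. Let $Z_1\to Z'\to Z_2$ be the two steps of one stationary iteration. Put

$$d(x,\nu)=\frac{f_\nu(x)}{q_\nu(x)}-f(x),\qquad \lambda=-\frac{q_+\wedge q_-}{q_+\vee q_-}\in[-1,0].$$

Under $\tilde\pi$, $d$ has conditional mean zero given $x$. For fixed $x$, Step 2 is a two-state kernel with non-trivial eigenvalue $\lambda(x)$, so it maps $d$ to $\lambda d$. (If $q_+(x)q_-(x)=0$, then $d(x,\cdot)$ vanishes almost surely.)

Define

$$\theta=\nabla g(X_1,X_2),\qquad \zeta=\frac{d(Z_2)-\lambda(X_2)\,d(Z')}{1-\lambda(X_2)} .$$

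We have $\mathbb E[\theta\mid Z_1]=(f+d)(Z_1)$ and $\mathbb E[\theta^2]=v+V$. Jensen's inequality then gives $\|d\|^2\le v$.

By reversibility of Step 1, $\mathbb E[\theta\mid Z']=-(f+d)(Z')$. By reversibility of Step 2,

$$\mathbb E[\theta\mid Z_2]=-(f+\lambda d)(Z_2),\qquad \mathbb E[\zeta\mid Z_2]=\big((1+\lambda)d\big)(Z_2).$$

Moreover, $\mathbb E[\zeta\mid Z_1,Z']=0$ and $\mathbb E[\zeta^2]=\tilde\pi\big(\tfrac{1+\lambda}{1-\lambda}d^2\big)\le\|d\|^2$.

Apply Lemma 4 to $\xi=(\theta+\zeta)/2$. Here $a=(d+f)/2$, $b=(d-f)/2$ and $4\mathbb E[\xi^2]\le v+V+\|d\|^2$. Hence

$$n\,\mathrm{var}_n(f,\tilde P)\le(n-1)(v+V+\|d\|^2)-(n-2)(V+\|d\|^2)\le nv+V .\qquad∎$$

Theorem 2 compares $\tilde P$ with MH. It does not say that $\tilde P$ always improves on $P_{\rm Lifted}$.

## 3 Illustration: Spin systems attaining the asymptotic bounds

In both examples, $Q$ flips a uniformly chosen spin, and $N_\nu(x)$ consists of the states obtained by flipping one spin from $-\nu$ to $\nu$. These are the directions used for the Ising model by Gagnon and Maire (2024).

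### 3.1 Example 1: Two spins with the usual acceptance probability

Let $\mathcal X=\{-1,+1\}^2$, $\varphi(r)=1\wedge r$ and $p\in(0,1]$. Let $\pi(x)$ be proportional to $p$ if $x_1=x_2$ (an aligned state) and to 1 otherwise (a mixed state).

**Proposition 2.** *For every $s\ge0$, there are $p$ and $f$ such that $V=1$, $v=s$ and*

$$\mathrm{var}(f,P_{\rm Lifted})=\min\{2s+1,(5s+1)/2\}.$$

*Proof.* From a mixed state, MH accepts with probability $p$ and the lifted sampler with probability $p/2$. From an aligned state, both move to a uniform mixed state. The only exception is the lifted sampler with $\nu=x_1$, which just reverses $\nu$.

Thus $f_1=x_1-x_2$ is an eigenfunction of $P_{\rm MH}$ with eigenvalue $1-p$, and of $P_{\rm Lifted}$ with eigenvalue $1-p/2$. After standardization, its asymptotic variances are $2/p-1$ and $4/p-1$. Taking $p=2/(s+1)$ settles the case $s\ge1$.

For $s<1$, take $p=1$ and $f_2=x_1x_2$. Since $P_{\rm MH}f_2=-f_2$, the MH asymptotic variance of $f_2$ is 0. Let $F$ equal 0 at mixed states, 2 at aligned states with $\nu=x_1$, and 1 at aligned states with $\nu=-x_1$. Then $(I-P_{\rm Lifted})F=f_2$, so

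$$\mathrm{var}(f_2,P_{\rm Lifted})=2\langle f_2,F\rangle-1=1/2 .$$

Exchanging the two spins preserves both chains and $f_2$, and changes the sign of $f_1$. The partial sums of $f_1$ and $f_2$ are therefore uncorrelated. The function $f=\sqrt{s/2}\,f_1+\sqrt{1-s}\,f_2$ has $V=1$, $v=s$ and lifted asymptotic variance $3s+(1-s)/2$. ∎

### 3.2 Example 2: One spin with Barker's acceptance probability

Let $\pi$ be uniform on $\{-1,+1\}$ and let $f(x)=x$. The MH iterates are independent, so $v=1$. For the lifted sampler, $P_{\rm Lifted}f(x,\nu)=(x+\nu)/2$ and $P_{\rm Lifted}^2f=0$. Hence $\mathrm{var}_n(f,P_{\rm Lifted})=2-1/n$, which converges to $2v$.

## 4 Conclusion

The guarantee that lifting costs little holds at every run length, for every square-integrable function. At equal run lengths the optimal factor is $C_\star\in(2.054,2.06)$. In the long run the exact worst case is (5), and rebalancing the directions removes the asymptotic loss.

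We have not found a closed form for $C_\star$, nor the best additive constant in Result 1. It would also be useful to know on which targets the rebalanced sampler keeps the persistent movement of $P_{\rm Lifted}$.

## A Proofs

The results of Section 2.3 are proved in the order in which they were stated.

### Proof of Proposition 1: upper bound

We work in $L^2([-\frac12,\frac12];\mathbb R^d)$. For $h$ in this space, write $h_0=\int h(t)\,dt$ and $h_1=\int t\,h(t)\,dt$. Fix $\epsilon=0.05$, $c=0.54$ and $\gamma=0.9709$, and define

$$(Dh)(t)=\epsilon t\,h(t)+c\,(t\,h_0+h_1).$$

The operator $D$ is self-adjoint, commutes with constant matrices, and satisfies $\|D\|\le\epsilon/2+c/\sqrt{12}<0.2$.

We first show that, for every $h$,

$$\|h\|^2-\|Dh\|^2\ge\gamma|h_0|^2 . \tag{8}$$

Write $h=h_0+h^\perp$, viewing $h_0$ as a constant function. We have $Dh_0=0.59\,t\,h_0$ and $D^2h_0=0.59(\epsilon t^2+c/12)h_0$. Since $\int t^2dt=1/12$ and $\int(t^2-1/12)^2dt=1/180$,

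$$\|Dh_0\|^2\le0.02901|h_0|^2,\qquad |\langle D^2h_0,h^\perp\rangle|\le\frac{0.0295}{\sqrt{180}}|h_0|\,\|h^\perp\|\le0.003|h_0|\,\|h^\perp\| .$$

Using $0.006xy\le0.00009x^2+0.1y^2$, we get $\|Dh\|^2\le0.0291|h_0|^2+0.14\|h^\perp\|^2$. This proves (8).

Now let $A$ be accretive, and put $u(t)=\int_0^{t+1/2}e^{-sA}b\,ds$. Then

$$u'+Au=b,\qquad u(-\tfrac12)=0,\qquad b^TG(A)b=2\langle b,u\rangle .$$

Let $h=(I+D)^{-1}u$. The identity $u=(1+\epsilon t)h+c(th_0+h_1)$ shows that $h$ is smooth. Since $u+(I-D)h=2h$,

$$\langle b,u\rangle=2b^Th_0-\langle Au,(I-D)h\rangle-\langle u',(I-D)h\rangle . \tag{9}$$

We bound the last two inner products from below. In the first, the cross terms cancel because $D$ is self-adjoint and commutes with $A$. By (8),

$$\langle A(I+D)h,(I-D)h\rangle=\|\Lambda^{1/2}h\|^2-\|D\Lambda^{1/2}h\|^2\ge\gamma\,h_0^T\Lambda h_0 .$$

For the second, $u'=(1+\epsilon t)h'+\epsilon h+ch_0$. Integration by parts gives

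$$\langle u',2h-u\rangle=\big(1+\tfrac\epsilon2\big)|h(\tfrac12)|^2-\big(1-\tfrac\epsilon2\big)|h(-\tfrac12)|^2+\epsilon\|h\|^2+2c|h_0|^2-\tfrac12|u(\tfrac12)|^2 .$$

The condition $u(-\frac12)=0$ gives

$$\big(1-\tfrac\epsilon2\big)|h(-\tfrac12)|^2=\frac{c^2|h_1-h_0/2|^2}{1-\epsilon/2}.$$

At the other end, $u(\frac12)=(1+\frac\epsilon2)h(\frac12)+c(h_1+h_0/2)$. The Cauchy–Schwarz inequality with weights $1\pm\epsilon/2$ gives

$$\tfrac12|u(\tfrac12)|^2\le\big(1+\tfrac\epsilon2\big)|h(\tfrac12)|^2+\frac{c^2|h_1+h_0/2|^2}{1-\epsilon/2}.$$

We have $c^2/(1-\epsilon/2)<0.3$, and Bessel's inequality gives $\|h\|^2\ge|h_0|^2+12|h_1|^2$. Therefore

$$\langle u',(I-D)h\rangle\ge0.05\big(|h_0|^2+12|h_1|^2\big)+1.08|h_0|^2-0.3\big(2|h_1|^2+\tfrac12|h_0|^2\big)=0.98|h_0|^2 .$$

As $0.98\ge\gamma$, (9) yields

$$\langle b,u\rangle\le2b^Th_0-\gamma\,h_0^T(I+\Lambda)h_0\le\gamma^{-1}b^T(I+\Lambda)^{-1}b .$$

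Hence $C_\star\le2/\gamma<2.06$. ∎

### Proof of Proposition 1: lower bound

In this proof only, $\pi$ denotes the number $3.14\ldots$. For an integer $m\ge1$, let $\Omega$ be block diagonal with blocks

$$2\pi k\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad k=1,\dots,m .$$

Let $\sigma\in\mathbb R^{2m}$ have all entries equal to $\sqrt{2/3}$, and put

$$a=-\Omega^{-1}\sigma,\qquad A=\begin{pmatrix}\Omega&\sqrt m\,\sigma\\-\sqrt m\,\sigma^T&m\end{pmatrix},\qquad b=\begin{pmatrix}a\\ \sqrt m\end{pmatrix}.$$

Then $\Lambda=\mathrm{diag}(0,\dots,0,m)$, so $A$ is accretive, and

$$b^T(I+\Lambda)^{-1}b\le1+\frac43\sum_{k\ge1}(2\pi k)^{-2}=\frac{19}{18}. \tag{10}$$

For $\mathrm{Re}\,z\ge1$, put $S=(zI+\Omega)^{-1}$ and

$$\kappa_m(z)=\sigma^TS\sigma=\frac43\sum_{k=1}^m\frac z{z^2+4\pi^2k^2}.$$

Note that $\mathrm{Re}\,\kappa_m\ge0$. The identities $S\Omega^{-1}=(\Omega^{-1}-S)/z$ and $\sigma^T\Omega^{-1}\sigma=0$ give $\sigma^TSa=-a^TS\sigma=\kappa_m/z$.

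Write $(zI+A)^{-1}b=(x,y/\sqrt m)$. The two block equations give $x=S(a-\sigma y)$ and $y=(1+\kappa_m/z)/(1+z/m+\kappa_m)$. Thus

$$b^T(zI+A)^{-1}b=a^TSa+\frac{(1+\kappa_m/z)^2}{1+z/m+\kappa_m}.$$

By Laplace inversion, $G(A)=(\pi i)^{-1}\int_{\mathrm{Re}\,z=1}e^zz^{-2}(zI+A)^{-1}dz$. The term $a^TSa$ contributes

$$a^TG(\Omega)a=\Big|\int_0^1e^{-t\Omega}a\,dt\Big|^2=0 .$$

In the other term, the denominator has modulus at least 1. Also $|\kappa_m/z|\le\frac23\sum_{k\ne0}|z-2\pi ik|^{-2}$, which is bounded on $\mathrm{Re}\,z\ge1$. Dominated convergence and the partial fraction expansion of $\coth$ give

$$\lim_{m\to\infty}b^TG(A)b=\frac1{\pi i}\int_{\mathrm{Re}\,z=1}\frac{e^z(1+\kappa/z)^2}{z^2(1+\kappa)}\,dz,\qquad \kappa(z)=\frac13\coth\frac z2-\frac2{3z}.$$

Let $\kappa_0(z)=1/3-2/(3z)$. On $\mathrm{Re}\,z\ge1$, the functions $\kappa$ and $\kappa_0$ are bounded, $\kappa-\kappa_0=O(|e^{-z}|)$, $|1+\kappa|\ge1$ and $|1+\kappa_0|\ge2/3$. Replacing $\kappa$ by $\kappa_0$ thus changes the integrand by a function which is holomorphic and $O(|z|^{-2})$ on this half-plane. Closing the contour to the right shows that the integral is unchanged.

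Closing the contour to the left in the new integral, the limit equals the sum of the residues of

$$\frac{e^z(3z^2+z-2)^2}{6z^5(z-1/2)} .$$

The residue at $1/2$ is $3\sqrt e$. Near 0,

$$\frac{(3z^2+z-2)^2}{z-1/2}=-2\big(4+4z-3z^2+9z^4+O(z^5)\big),$$

so the residue at 0 is $-\frac13\big(\frac16+\frac23-\frac32+9\big)=-\frac{25}9$. With (10),

$$C_\star\ge\frac{18}{19}\Big(3\sqrt e-\frac{25}9\Big)=\frac{54\sqrt e-50}{19}=2.05426\ldots\qquad∎$$

### Proof of Lemma 2

Put $c_j=\langle f,P^jf\rangle$ and $U(k)=2\sum_{j\ge0}(k-j)_+c_j$ for $k\in\mathbb Z$. Then

$$U(n)=n\,\mathrm{var}_n(f,P)+n\|f\|^2 .$$

The second difference of $U$ at $k$ is $2c_k$ if $k\ge0$, and 0 otherwise. Since $|c_k|\le\|f\|^2$, the function $U(k)+\|f\|^2(k-n)^2$ is convex on $\mathbb Z$.

Let $Y_t$ be a Poisson variable with mean $t$. Jensen's inequality for $Y_\tau-1$, which has mean $n$ and variance $n+1$, gives

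$$n\,\mathrm{var}_n(f,P)\le\mathbb E[U(Y_\tau-1)]+\|f\|^2 .$$

The function $t\mapsto\mathbb E[(Y_t-1-j)_+]$ and its derivative vanish at 0, and its second derivative is $\mathbb P(Y_t=j)$. Also $e^{-t(I-P)}=\sum_j\mathbb P(Y_t=j)P^j$. With $A=\tau(I-P)$, we obtain

$$\mathbb E[U(Y_\tau-1)]=2\int_0^\tau(\tau-t)\langle f,e^{-t(I-P)}f\rangle\,dt=\tau^2\langle f,G(A)f\rangle .$$

It remains to extend (4) to the bounded operator $A$. Let $A_j$ be its compression to $H_j=\mathrm{span}\{f,Af,\dots,A^jf\}$. In an orthonormal basis, $A_j$ is an accretive matrix, because $P$ is a contraction. By (4) and the variational formula for the inverse of a positive definite matrix,

$$\langle f,G(A_j)f\rangle\le C_\star\sup_{F\in H_j}\big\{2\langle f,F\rangle-\|F\|^2-\langle F,AF\rangle\big\}.$$

We have $A_j^if=A^if$ for $i\le j$ and $\|A_j\|\le\|A\|$, and $G$ is an entire function. The left-hand side thus converges to $\langle f,G(A)f\rangle$. Enlarging the supremum to all of $L^2$ completes the proof. ∎

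### Proof of Lemma 3

Let $u_n(\ell)=\sum_{j=0}^{n-1}(n-j)(1-\ell)^j$, so that

$$\mathrm{var}_n(f,P_{\rm MH})+\|f\|^2=\frac2n\langle f,u_n(L)f\rangle .$$

By the spectral theorem, it suffices to show that $(2+(n+1)\ell)\,u_n(\ell)\ge n(n+1)$ on $[0,2]$. Put $s=1-\ell$.

If $s\in[0,1]$, then

$$\big(2+(n-1)\ell\big)u_n(\ell)=n(n+1)+\sum_{j=1}^n(n+1-2j)s^j .$$

The last sum is non-negative, as is seen by pairing $j$ with $n+1-j$.

If $s\in[-1,0]$, then $\ell\,u_n(\ell)=n-s(1-s^n)/(1-s)\ge n$. The required inequality follows in both cases. ∎

### Proof of Lemma 4

Replacing $\xi$ by $\mathbb E[\xi\mid Z_1,Z_2]$ preserves $a$ and $b$ and does not increase $\mathbb E[\xi^2]$. We may thus assume that $\xi$ is a function of $(Z_1,Z_2)$. Let $\xi_k$ be the same function of $(Z_k,Z_{k+1})$. The sum in the statement equals $S_1+S_2$, where

$$S_1=-b(Z_1)+\sum_{k=1}^{n-1}\big(a(Z_k)-\xi_k\big),\qquad S_2=a(Z_n)+\sum_{k=1}^{n-1}\big(\xi_k-b(Z_{k+1})\big).$$

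By the Markov property, $a(Z_k)-\xi_k$ has conditional mean zero given $Z_1,\dots,Z_k$. Likewise, $\xi_k-b(Z_{k+1})$ has conditional mean zero given $Z_{k+1},\dots,Z_n$. Each of $S_1$ and $S_2$ is therefore a sum of orthogonal terms, and

$$\mathbb E[S_1^2]=\|b\|^2+(n-1)\big(\mathbb E[\xi^2]-\|a\|^2\big),\qquad \mathbb E[S_2^2]=\|a\|^2+(n-1)\big(\mathbb E[\xi^2]-\|b\|^2\big).$$

We conclude using $(S_1+S_2)^2\le2S_1^2+2S_2^2$. ∎

## B No comparison without monotonicity

Lemma 1 of Gagnon and Maire (2024) states that every $\varphi:(0,\infty)\to[0,1]$ with $\varphi(r)=r\varphi(1/r)$ is non-decreasing. Its proof only excludes functions that are decreasing everywhere, and $\varphi(r)=\mathbf 1\{r=1\}$ is a counterexample.

For this function, (1) fails. Let $\mathcal X=\{1,2,3\}$ and $\pi=(1/4,1/2,1/4)$. Let $Q$ propose a uniform nearest neighbour, and let $N_\nu(x)=\{x+\nu\}\cap\mathcal X$. Then $r=1$ for every proposal, so MH always accepts, and $f(x)=x-2$ has $v=V=1/2$. The ratio $q_\nu(x)/q_{-\nu}(y)$ is always 2 or $1/2$, so the lifted sampler never moves. Its asymptotic variance is infinite, as is the limit of the discounted variances.

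Monotonicity must therefore be assumed. It holds for both standard choices of $\varphi$. A non-decreasing solution of the functional equation is either positive or identically zero, so our positivity requirement only excludes samplers that never move.

## C Optimality of the factor at equal run lengths

**Proposition 3.** *Let $\varphi(r)=1\wedge r$. Suppose that constants $C,C'\ge0$ satisfy*

$$\mathrm{var}_n(f,P_{\rm Lifted})\le C\,\mathrm{var}_n(f,P_{\rm MH})+C'V \tag{11}$$

*for all targets, proposals and directions satisfying Assumption 1, all $f\in L^2(\pi)$ and all $n$. Then $C\ge C_\star$. In particular, (11) fails for $C=2$.*

*Proof.* Fix an accretive $d\times d$ matrix $A=\Lambda+\Omega$, with $\Omega$ antisymmetric, and a vector $b$. Let $b_0=(I+\Lambda)^{-1}b$. For $K>1+\|\Lambda\|$, define

$$J=\begin{pmatrix}(I-\Lambda/K)^{1/2}\\(\Lambda/K)^{1/2}\end{pmatrix},\qquad \Lambda'=\begin{pmatrix}0&0\\0&KI\end{pmatrix},\qquad \hat b=\begin{pmatrix}b_0\\ \sqrt K\Lambda^{1/2}b_0\end{pmatrix}.$$

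Then $J^TJ=I$, $J^T\Lambda'J=\Lambda$, and $J^T\hat b\to b$ as $K\to\infty$. For $n>2K$, the matrices

$$B_0=I-2\Lambda'/n,\qquad B_1=Je^{-2\Omega/n}J^T$$

are contractions of $\mathbb R^{2d}$.

*The samplers.* Let $\mathcal X=\mathbb R^{2d}\times\mathbb Z/4\mathbb Z$. Let $\pi$ be the product of the standard normal distribution and the uniform distribution on the four labels. Give the edges $\{0,1\}$ and $\{2,3\}$ type 0, and the edges $\{1,2\}$ and $\{3,0\}$ type 1. Each label lies on one edge of each type.

From $(x,i)$, the proposal crosses the edge of type 0 with probability $1-n^{-2}$, and the edge of type 1 otherwise. When crossing an edge of type $j$, it draws

$$y\sim\mathcal N(Bx,\,I-BB^T),$$

where $B=B_j$ if the new label is $i+1$, and $B=B_j^T$ if it is $i-1$.

If $x$ is standard normal, then $(x,y)$ is Gaussian with standard marginals and $\mathbb E[yx^T]=B$. Exchanging $x$ and $y$ transposes $B$. Hence $\mu=\mu^T$ and $r=1$.

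Take $N_\nu(x,i)=\mathbb R^{2d}\times\{i+\nu\}$. Assumption 1 holds, and $q_\nu(x,i)=q_{-\nu}(y,i+\nu)$ because both are the probability of selecting the same edge. Thus neither sampler ever rejects.

Let $f(x,i)=\hat b^Tx$. Its variance $V=|\hat b|^2$ does not depend on $n$. Given the sequence of labels, the $x$-components are standard normal. The conditional covariance of $f$ at two times is $\hat b^T\Pi\hat b$, where $\Pi$ is the product of the matrices used in between. It is bounded by $V$ in absolute value, which justifies the passages to the limit below.

*The MH chain.* With probability at least $1-1/n$, only $B_0$ is used during the run. Since $B_0^j\to e^{-2t\Lambda'}$ when $j/n\to t$,

$$\lim_{n\to\infty}\frac{\mathrm{var}_n(f,P_{\rm MH})}n=\hat b^TG(2\Lambda')\hat b\le|b_0|^2+b_0^T\Lambda b_0=b^T(I+\Lambda)^{-1}b .$$

Here we used $G(0)=1$ and $G(2K)\le1/K$.

*The lifted chain.* It keeps its initial direction $\nu$, and so alternates between $B_0$ and $Je^{-2\nu\Omega/n}J^T$. Apart from at most two outer factors $B_0=I+O(1/n)$, a product of $j\ge2$ consecutive matrices equals

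$$J\big[e^{-2\nu\Omega/n}(I-2\Lambda/n)\big]^k e^{-2\nu\Omega/n}J^T,\qquad|2k-j|\le3 .$$

When $j/n\to t>0$, the product converges to $Je^{-t(\Lambda+\nu\Omega)}J^T$. The matrices $\Lambda+\Omega=A$ and $\Lambda-\Omega=A^T$ give the same quadratic form, so

$$\lim_{n\to\infty}\frac{\mathrm{var}_n(f,P_{\rm Lifted})}n=(J^T\hat b)^TG(A)(J^T\hat b).$$

We divide (11) by $n$, let $n\to\infty$, and then let $K\to\infty$. This gives $b^TG(A)b\le C\,b^T(I+\Lambda)^{-1}b$. Since $A$ and $b$ were arbitrary, $C\ge C_\star$. ∎
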